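\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.6in,9.4in},centering]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rmi}{\mathrm i}
\newcommand{\veps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\wt}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\halmos}{\hfill$\Box$}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\begin{document}
\title{Limit Theorems for the Pitman-Yor Frequency Spectrum\\ with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(M_{jn})_{1\le j\le n}$ be the frequency spectrum of a Pitman-Yor partition of $\{1,\ldots,n\}$ with $0<\alpha<1$, conditioned to have $k$ blocks, where $k$ is of order $n^\alpha$. Maller and Shemehsavar gave a formula for the limiting moment generating function of $\sum_j f(j/n)M_{jn}$ when $f$ is a fixed function integrable against $y^{-1-\alpha}$. We show that, once a linear phase is removed, this formula approximates the characteristic function of $\sum_j u_jM_{jn}$ for every real weight vector, with a worst-case error of exact order $n^{-\min(\alpha,1-\alpha/2)}$. We deduce a concentration inequality, a necessary and sufficient condition for tightness after centering, and the class of all limit laws. The last two are also obtained without the conditioning. For bounded, almost everywhere continuous $f$ with $|f|$ decreasing monotonically to $0$ at $0$, a centered conditional limit exists if and only if $f^2$ is integrable against $y^{-1-\alpha}$.
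\end{abstract}

\noindent{\bf Keywords:} Random partitions; frequency spectrum; Pitman-Yor sampling formula; additive functions; concentration function; rate of convergence.

\section{Introduction}\label{intro}
A random partition of $\{1,\ldots,n\}$ is commonly summarised by its frequency spectrum ${\bf M}_n=(M_{1n},\ldots,M_{nn})$, in which $M_{jn}$ counts the blocks of size $j$, and by its number of blocks $K_n=\sum_jM_{jn}$. Many statistics of a partition, such as the homozygosity or the entropy of a genetic sample, have the form
\[
U_n=\sum_{j=1}^n u_{jn}M_{jn}.
\]
This paper studies the distribution of $U_n$ when no restriction is placed on the weights $u_{jn}$.

Throughout, $0<\alpha<1$, and for nonnegative integers with $\sum m_j=k$ and $\sum jm_j=n$ we assume
\begin{equation}\label{gibbs}
\PP({\bf M}_n={\bf m},\,K_n=k)=C_{nk}\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!},
\qquad q_j=\frac{\alpha\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},
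\end{equation}
with constants $C_{nk}>0$. The Pitman-Yor model \cite{PY} corresponds to one choice of $C_{nk}$. We write $\PP_k$ and $\EE_k$ for probability and expectation given $K_n=k$. These do not depend on $C_{nk}$.

Let $\mu(\rmd y)=\alpha y^{-1-\alpha}\rmd y/\Gamma(1-\alpha)$, $y>0$. The main theorem of Maller and Shemehsavar (\cite{MS}, Theorem 3.1) concerns weights $u_{jn}=f(j/n)$, where $f$ is bounded and suitably regular, $f(0+)=0$, and $\int_0^1|f|\,\rmd\mu<\infty$. In conditional form it states that, for $k=\lfloor xn^\alpha\rfloor$ and $\nu\in\R$,
\begin{equation}\label{MS}
\lim_{n\to\infty}\EE_k\big(e^{\nu U_n}\big)
=\exp\Big(x\int_0^1(e^{\nu f}-1)\,\rmd\mu\Big)\,
\frac{f_{Y_x^{(\nu,f)}}(1)}{f_{Y_x^{(0)}}(1)}.
\end{equation}
Here $f_{Y_x^{(\nu,f)}}$ is the density at time $x$ of the driftless subordinator with L\'evy measure $e^{\nu f}\mu$ on $(0,1]$, and $f_{Y_x^{(0)}}$ is the case $\nu=0$.

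We show that, for $k$ of order $n^\alpha$, the right side of \eqref{MS} governs all weights. They may be unbounded, may oscillate from one $j$ to the next, and may be carried by small or intermediate block sizes. Theorem \ref{main} approximates the characteristic function of $U_n$ uniformly over all weights, after removal of a linear phase, and finds the exact order of the error. Theorems \ref{cond} and \ref{uncond} decide when $U_n$ can be centered to be tight and list all its possible limit laws. For weights $f(j/n)$, Corollary \ref{L2} replaces integrability of $f$ by a square integrability condition, and shows that square integrability is necessary.

Section \ref{gen} gives two estimates for finite $n$, and Section \ref{py} gives the limit theorems and discusses related work. The proofs are in Section \ref{proofs}, with those of the lemmas in an Appendix.

\section{Gibbs-Type Partitions}\label{gen}
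Fix $0<x_0<x_1<\infty$. In this section $x=k/n^\alpha$ lies in $[x_0,x_1]$. The positive constants $c$, $C$ and $n_0$ depend only on $\alpha,x_0,x_1$, and $c,C$ may change from line to line. For a complex sequence $z=(z_j)_{j\ge1}$ put
\[
G_{nk}(z)=\EE_k\prod_{j=1}^n z_j^{M_{jn}}.
\]
The terms $z_j$ with $j>n$ play no part in $G_{nk}$ and may be chosen freely.

We first extend the right side of \eqref{MS}. Let $g_x$ be the stable density with characteristic function (cf) $\exp(-x(-\rmi\tau)^\alpha)=\exp(x\int(e^{\rmi\tau y}-1)\mu(\rmd y))$. It is positive on $(0,\infty)$. For complex $\vp\in L^2(\mu)$ define
\begin{equation}\label{Rdef}
R_x(\vp)=\frac1{2\pi g_x(1)}\int_{-\infty}^\infty
\exp\Big(-\rmi\tau+x\int_0^\infty(e^{\rmi\tau y}-1)(1+\vp(y))\,\mu(\rmd y)\Big)\rmd\tau,
\end{equation}
and, when also $\vp\in L^1(\mu)$,
\begin{equation}\label{Phidef}
\Phi_x(\vp)=\exp\Big(x\int_0^\infty\vp\,\rmd\mu\Big)R_x(\vp).
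\end{equation}
By Lemma \ref{Rlem}, the integral \eqref{Rdef} converges absolutely, and $\Phi_x((e^{\nu f}-1){\bf 1}_{(0,1]})$ is the right side of \eqref{MS}.

Next we turn sequences into step functions. Let $t_j=(j!/\Gamma(j+1-\alpha))^{1/\alpha}$, $j\ge0$. Since $\sum_{i>j}q_i=\Gamma(j+1-\alpha)/(j!\,\Gamma(1-\alpha))$, we have $\mu((t_{j-1},t_j])=q_j$. Set $J(y)=j$ on $(t_{j-1},t_j]$ and $J(y)=0$ on $(0,t_0]$. For a sequence $h=(h_j)_{j\ge1}$ let
\begin{equation}\label{step}
h^{(n)}(y)=h_{J(ny)},\quad h_0=0,\qquad\text{so that}\qquad
x\int h^{(n)}\rmd\mu=k\sum_{j\ge1}q_jh_j .
\end{equation}
Finally let $\veps_n=n^{-\min(\alpha,\,1-\alpha/2)}$.

\begin{theorem}\label{main}
Assume \eqref{gibbs}, $n\ge n_0$ and $x=k/n^\alpha\in[x_0,x_1]$.

{\rm (i)} For each $A>0$ there is a constant $C_A$ such that every complex sequence $h$ with
$H:=k\sum_jq_j|h_j|^2+k|\sum_jq_jh_j|\le A$ satisfies
\begin{equation}\label{m1}
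\big|G_{nk}(1+h)-\Phi_x(h^{(n)})\big|\le C_A\Big(\frac1k+\frac kn\sum_jq_j|h_j|\Big)=O(\veps_n).
\end{equation}

{\rm (ii)} Let $z$ be any sequence with $|z_j|\le1$. Choose real $a,b$ maximising $\Re\sum_jq_jz_je^{-\rmi(a+bj)}$, and put $h_j=z_je^{-\rmi(a+bj)}-1$ and $D=-k\sum_jq_jh_j\in[0,k]$. Then $|G_{nk}(z)|\le Ce^{-cD}$ and
\begin{equation}\label{m2}
\big|G_{nk}(z)-e^{\rmi(ak+bn)}\Phi_x(h^{(n)})\big|\le C\veps_ne^{-cD}.
\end{equation}

{\rm (iii)} The order $\veps_n$ is exact. For all large $n$ there are $k\in[x_0n^\alpha,x_1n^\alpha]$ and real weights $u_j$, only two of them nonzero, such that the left side of \eqref{m2} is at least $c\veps_n$ when $z_j=e^{\rmi u_j}$.
\end{theorem}

Part (i) covers moment generating functions. Part (ii), with $z_j=e^{\rmi tu_{jn}}$, covers the cf of $U_n$ for all weights and all $t$. The phase $a+bj$ appears because $\sum_j(a+bj)M_{jn}=ak+bn$ is constant under $\PP_k$. The error has order $n^{-\alpha}$ for $\alpha\le2/3$ and $n^{\alpha/2-1}$ for $\alpha>2/3$.

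The second result says that $U_n$ can be concentrated only if its weights are close to a linear function of $j$. It has the same form as the Kolmogorov-Rogozin inequality for independent summands.

\begin{theorem}\label{conc}
Assume \eqref{gibbs}, $n\ge n_0$ and $k/n^\alpha\in[x_0,x_1]$. For all real $u_1,\ldots,u_n$,
\begin{equation}\label{KR}
\sup_{s\in\R}\PP_k\Big(s\le\sum_{j=1}^nu_jM_{jn}\le s+1\Big)\le\frac C{\sqrt W},
\qquad W=\inf_{a,b\in\R}\,k\sum_{j=1}^nq_j\min\{1,(u_j-a-bj)^2\}.
\end{equation}
\end{theorem}

\section{The Two-Parameter Pitman-Yor Sampling Formula}\label{py}
We now take the Pitman-Yor model with parameters $0<\alpha<1$ and $\theta>-\alpha$, for which
$C_{nk}=n!\,\Gamma(\theta/\alpha+k)\Gamma(\theta+1)/(\alpha\Gamma(\theta/\alpha+1)\Gamma(n+\theta))$.
Pitman's local limit theorem (\cite{Pit}, p.~72; see also \cite{MS}) gives, for $x>0$,
\begin{equation}\label{llt}
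\lim_{n\to\infty}n^\alpha\PP(K_n=\lfloor xn^\alpha\rfloor)=p_{\alpha,\theta}(x):=
\frac{\Gamma(\theta+1)}{\alpha\Gamma(\theta/\alpha+1)}x^{\theta/\alpha-1}g_x(1),
\end{equation}
and $p_{\alpha,\theta}$ is a probability density.

Write $[v]=\max(-1,\min(v,1))$. We use two conditions on a real array $(v_{jn})_{j\le n}$:
\begin{gather}
\sup_n n^\alpha\sum_{j=1}^nq_j\min(1,v_{jn}^2)<\infty
\quad\text{and}\quad
\lim_{T\to\infty}\sup_n n^\alpha\sum_{j=1}^nq_j{\bf 1}_{\{|v_{jn}|>T\}}=0;\label{T1}\\
\sup_n n^\alpha\Big|\sum_{j=1}^nq_j[v_{jn}]\Big|<\infty.\label{T2}
\end{gather}
Let $e^{\psi(t)}$ be an infinitely divisible cf on $\R$, with exponent $\psi$, and let $\kappa(y,\rmd v)$ be a probability kernel from $(0,1]$ to $\R$. Call $(\psi,\kappa)$ {\it admissible} if the L\'evy measure of $\psi$ dominates $\int_0^1\kappa(y,\cdot)\mu(\rmd y)$ on $\R\setminus\{0\}$. For such a pair put
\begin{equation}\label{chi}
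\vp_t(y)={\bf 1}_{(0,1]}(y)\int(e^{\rmi tv}-1)\,\kappa(y,\rmd v),
\qquad \chi_x(t)=e^{x\psi(t)}R_x(\vp_t).
\end{equation}
By Jensen's inequality and admissibility, $\vp_t\in L^2(\mu)$ and $\vp_t\to0$ in $L^2(\mu)$ as $t\to0$. Lemma \ref{Rlem} then shows that $\chi_x$ is continuous at $0$.

\begin{theorem}\label{cond}
Condition on $K_n=k_n$, where $k_n/n^\alpha$ is bounded away from $0$ and $\infty$.

{\rm (i)} Let $(u_{jn})$ be any real array. The sequence $U_n-c_n$ is tight for some constants $c_n$ if and only if there are $a_n,b_n$ such that $v_{jn}=u_{jn}-a_n-b_nj$ satisfies \eqref{T1}.

{\rm (ii)} Suppose $k_n/n^\alpha\to x$. A distribution is the limit of $U_n-c_n$, for some array and some constants, if and only if its cf is $\chi_x$ for an admissible pair. Every admissible pair gives such a cf.
\end{theorem}

In \eqref{MS}, $\kappa(y,\cdot)$ is the point mass at $f(y)$. In general the kernel records the oscillation of the weights on large blocks, and the excess in $\psi$ comes from blocks of size $o(n)$. For weights $f(j/n)$ we obtain the following extension of Theorem 3.1 of \cite{MS}.

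\begin{corollary}\label{L2}
Let $f$ be real, bounded and almost everywhere continuous on $(0,1]$, with $f(0+)=0$. Take $u_{jn}=f(j/n)$ and $k=\lfloor xn^\alpha\rfloor$, $x>0$.

{\rm (i)} Put $c_n=k\sum_{j\le n}q_jf(j/n)$ and suppose
\begin{equation}\label{UI}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\,n^\alpha\sum_{j\le\delta n}q_jf(j/n)^2=0.
\end{equation}
Then, for every complex $\nu$,
\begin{equation}\label{L2lim}
\lim_{n\to\infty}n^\alpha\EE\big(e^{\nu(U_n-c_n)};K_n=k\big)
=\exp\Big(x\int_0^1(e^{\nu f}-1-\nu f)\,\rmd\mu\Big)
R_x\big((e^{\nu f}-1){\bf 1}_{(0,1]}\big)\,p_{\alpha,\theta}(x).
\end{equation}

{\rm (ii)} If $\int_0^1f^2\rmd\mu=\infty$, then no centering makes $U_n$ converge in distribution under $\PP_k$, even along a subsequence.

When $|f|$ is nondecreasing near $0$, \eqref{UI} is equivalent to $\int_0^1f^2\rmd\mu<\infty$.
\end{corollary}

Thus, for $p>0$, the sum $\sum_j(j/n)^pM_{jn}$ has a centered conditional limit exactly when $p>\alpha/2$. Corollary 3.1 of \cite{MS} treats $p>\alpha$. If $n^\alpha\sum_{j\le n}q_j|f(j/n)|\to\int_0^1|f|\,\rmd\mu<\infty$, then \eqref{UI} holds, $c_n\to x\int_0^1f\,\rmd\mu$, and \eqref{L2lim} reduces to \eqref{MS}.

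The next corollary concerns $S_n(y)=\sum_{j\ge\lfloor yn\rfloor}M_{jn}$, for which \cite{MS} suggests a functional limit theorem. Let $\mathcal P_x$ be the set of jumps up to time $x$ of the stable subordinator with L\'evy measure $\mu$, conditioned to have sum $1$. This is a Poisson-Kingman partition (\cite{Pit}, Ch.~4). Let $S^x(y)$ be the number of its points in $(y,1]$.

\begin{corollary}\label{counts}
Fix $0<y_1<\cdots<y_r\le1$. Uniformly for $x=k/n^\alpha\in[x_0,x_1]$, the total variation distance between the $\PP_k$-law of $(S_n(y_i))_{i\le r}$ and the law of $(S^x(y_i))_{i\le r}$ is $O(n^{-\alpha})$. If $k/n^\alpha\to x>0$, then under $\PP_k$ the process $S_n$ converges in distribution to $S^x$ in $D[\delta,1]$, for every $\delta\in(0,1)$.
\end{corollary}

Our last theorem removes the conditioning. Theorem 3.2 of \cite{MS} found the unconditional limit for the particular sums $S_n(y)$.

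\begin{theorem}\label{uncond}
In the Pitman-Yor model, let $(u_{jn})$ be any real array. The sequence $U_n-c_n$ is tight for some constants $c_n$ if and only if there are $b_n$ such that $v_{jn}=u_{jn}-b_nj$ satisfies \eqref{T1} and \eqref{T2}. The possible limits, over all arrays, are exactly the laws with cf
\begin{equation}\label{mix}
e^{\rmi\gamma t}\int_0^\infty\chi_x(t)\,p_{\alpha,\theta}(x)\,\rmd x,
\end{equation}
where $\gamma\in\R$ and $(\psi,\kappa)$ is admissible.
\end{theorem}

Apart from \cite{MS}, the closest work is that of Stufler \cite{Stu}. For dilute Gibbs partitions he proves a local limit theorem for the number of blocks, limit theorems for single counts, and a point process limit for the large blocks. In view of this and of \cite{MS}, the contribution of Corollary \ref{counts} is its rate. Dolera and Favaro \cite{DF} obtained the rate $n^{-\alpha}$ for $K_n/n^\alpha$ itself. Gaussian fluctuations of block counts and of weighted sums of them are studied by Bercu and Favaro \cite{BF1,BF2} and by Garza and Wang \cite{GW1,GW2}, without conditioning on $K_n$. The conditional theorems of Janson \cite{Jan} and of Klein, Lagnoux and Petit \cite{KLP} apply when the conditioning sum is asymptotically normal. Here it is asymptotically stable, and the limits need not be infinitely divisible: $S^x(1/2)$ is a nondegenerate Bernoulli variable.

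Two ideas used here come from probabilistic number theory. Removing the best linear phase, as in Theorem \ref{main}(ii), is the device of Hal\'asz \cite{Hal}. The proof of Theorem \ref{conc} follows the plan of Ruzsa \cite{Ruz}, which combines a level set estimate with the stability of Cauchy's functional equation. Manstavi\v cius \cite{Man1,Man2} carried these methods over to uniform random permutations. For additive functions on logarithmic structures, which correspond to $\alpha=0$, see also \cite{ABT}, Ch.~8, and \cite{BM}.

\bigskip\noindent{\bf Remarks.}\ (i)\ Some condition on the sums, such as \eqref{UI}, is needed even for \eqref{MS}. It is implicit in \cite{MS} where sums are replaced by integrals. To see this, let $f(2^{-i})=2^{-i\alpha/2}$ for $i\ge1$ and $f=0$ elsewhere. This $f$ has bounded variation and $\int_0^1|f|\,\rmd\mu=0$. Theorem \ref{main}(i), with $h_1=e^{\rmi t/k}-1$ and the other $h_j$ zero, gives $M_{1n}/k\to\alpha$ in probability. So $U_n\ge n^{-\alpha/2}M_{1n}\to\infty$ along $n=2^i$.

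(ii)\ The criteria in Theorems \ref{cond} and \ref{uncond} are for tightness. We do not give a necessary and sufficient condition for convergence to a prescribed law, and different admissible pairs can give the same law (see the end of the Appendix). The conditional results are proved only for $k$ of order $n^\alpha$.

\section{Proofs}\label{proofs}
We use $Q(b):=\sum_{j\ge1}q_je^{\rmi bj}=1-(1-e^{\rmi b})^\alpha$ and the next two lemmas.

\begin{lemma}\label{Qlem}
For $|b|\le\pi$,
\[
|Q(b)|\le1-c|b|^\alpha,\qquad |1-Q(b)|\le|b|^\alpha,\qquad |1-Q(b)-(-\rmi b)^\alpha|\le C|b|^{1+\alpha}.
\]
Also $|J(y)-y|\le C\min(1,y)$. If $\alpha>2/3$, the numbers $\beta_j=q_j^{-1}\int_{t_{j-1}}^{t_j}(y-j)\mu(\rmd y)$, $j\ge1$, are not all equal.
\end{lemma}

\begin{lemma}\label{Rlem}
The modulus of the integrand in \eqref{Rdef} is at most $\exp(x\int|\vp|^2\rmd\mu-\frac x2\cos(\frac{\pi\alpha}2)|\tau|^\alpha)$. If $x_n\to x>0$ and $\vp_n\to\vp$ weakly in $L^2(\mu)$, then $R_{x_n}(\vp_n)\to R_x(\vp)$. For $\vp\in L^1(\mu)\cap L^2(\mu)$,
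\begin{equation}\label{series}
\Phi_x(\vp)=\sum_{m\ge0}\frac{x^m}{m!}\int\frac{g_x(1-y_1-\cdots-y_m)}{g_x(1)}\prod_{i=1}^m\vp(y_i)\mu(\rmd y_i)
=\EE\prod_{y\in\mathcal P_x}(1+\vp(y)).
\end{equation}
For $\vp=(e^{\nu f}-1){\bf 1}_{(0,1]}$, with $f$ as in \eqref{MS}, this equals the right side of \eqref{MS}.
\end{lemma}

\subsection{The conditional generating function}
\pf{Theorem \ref{main}}
In part (ii), $G_{nk}(z)=e^{\rmi(ak+bn)}G_{nk}(1+h)$, so we may assume that the maximiser is $(0,0)$. In both (i) and (ii) we then have $z=1+h$, and we put $z_0=1$. From now on $b=\tau/n$ is the Fourier variable, so that $k|b|^\alpha=x|\tau|^\alpha$. Define
\[
X=k\sum_{j\ge1}q_j(z_je^{\rmi bj}-1),\qquad
\wt X=k\int_0^\infty(z_{J(y)}e^{\rmi by}-1)\,\mu(\rmd y),
\]
\[
I(h)=\int_{-\pi n}^{\pi n}e^{-\rmi\tau}(1+X/k)^k\,\rmd\tau,\qquad
\wt I(h)=\int_{-\infty}^\infty e^{-\rmi\tau}e^{\wt X}\,\rmd\tau.
\]
By \eqref{gibbs} and the multinomial theorem, $G_{nk}(z)$ is the coefficient of $w^n$ in $(\sum q_jz_jw^j)^k$ divided by that in $(\sum q_jw^j)^k$; compare Theorem 2.1 of \cite{MS}. Hence $G_{nk}(z)=I(h)/I(0)$. Rescaling $y$ in \eqref{Rdef} and \eqref{Phidef} gives $\Phi_x(h^{(n)})=\wt I(h)/\wt I(0)$, where $\wt I(0)=2\pi g_x(1)\ge c$. Therefore
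\begin{equation}\label{diff}
G_{nk}(z)-\Phi_x(h^{(n)})=\frac{I(h)-\wt I(h)-\Phi_x(h^{(n)})\,(I(0)-\wt I(0))}{I(0)}.
\end{equation}

{\it Step 1: the exponents.} Let $|b|\le\pi$. We have
\begin{equation}\label{Xsplit}
1+X/k=Q(b)+\sum_jq_jh_j+\sum_jq_jh_j(e^{\rmi bj}-1).
\end{equation}
Since $\sum q_j|e^{\rmi bj}-1|^2=2\Re(1-Q(b))\le2|b|^\alpha$, the Cauchy-Schwarz inequality bounds $k$ times the last sum by $(2Hk|b|^\alpha)^{1/2}$. With Lemma \ref{Qlem} this gives
\begin{equation}\label{Xb}
|X|\le C(H+|\tau|^\alpha),\qquad
\Delta(b):=k(1-|1+X/k|)\ge c|\tau|^\alpha-CH.
\end{equation}
Next,
\begin{equation}\label{XX}
X-\wt X=k\big((-\rmi b)^\alpha-1+Q(b)\big)+k\int h_{J(y)}\big(e^{\rmi bJ(y)}-e^{\rmi by}\big)\mu(\rmd y),
\end{equation}
so, again by Lemma \ref{Qlem},
\begin{equation}\label{XXb}
|X-\wt X|\le Ck|b|^{1+\alpha}+C|b|\,k\sum_jq_j|h_j|,\qquad\text{where}\quad k\sum_jq_j|h_j|\le\sqrt{kH}.
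\end{equation}

{\it Step 2: a common bound.} We claim that
\begin{equation}\label{env}
-\Delta(b)\le L-c|\tau|^\alpha\quad(|b|\le\pi),\qquad
\Re\wt X\le L-c|\tau|^\alpha\quad(b\in\R),
\end{equation}
with $L=CA$ in case (i) and $L=-cD$ in case (ii). In case (i) this follows from \eqref{Xb} and the first statement of Lemma \ref{Rlem}.

In case (ii), maximality shows that $\sum q_jz_j$ is real and equals $\max_b|\sum q_jz_je^{\rmi bj}|$. So $0\le D\le k$ and $\Delta(b)\ge D$. Also $|h_j|^2\le2(1-\Re z_j)$, so $H\le3D$. A suitable convex combination of $\Delta(b)\ge D$ and \eqref{Xb} gives $\Delta(b)\ge c(D+|\tau|^\alpha)$, which is the first inequality in \eqref{env}.

For the second, suppose first that $|b|\le b_0\le1$. Since $|b|\sqrt{kD}=|b|^{1-\alpha/2}(k|b|^\alpha D)^{1/2}$, \eqref{XXb} gives $|X-\wt X|\le Cb_0^{1/2}(D+|\tau|^\alpha)$. As $\Re X\le-\Delta(b)$, the inequality follows when $b_0$ is a small enough constant. If $|b|>b_0$, we use $|z_j|\le1$ to get
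\[
\Re\wt X\le-k\int_0^{t_0}(1-\cos by)\,\mu(\rmd y)\le-ck|b|^\alpha .
\]
This suffices because $D\le k\le b_0^{-\alpha}k|b|^\alpha$. The claim is proved.

{\it Step 3: integration.} Put $K=\max(e^L,e^{L/2})$, and in case (i) let $C$ depend on $A$. Both $|1+X/k|$ and $|e^{X/k}|$ are at most $e^{-\Delta(b)/k}$, and $|X|/k\le C$. We apply the inequalities $|p^k-q^k|\le k|p-q|\max(|p|,|q|)^{k-1}$ and $|e^p-e^q|\le|p-q|\max(|e^p|,|e^q|)$. For $k\ge2$ and $|b|\le\pi$ they give
\begin{equation}\label{dom}
|(1+X/k)^k-e^X|\le CK\frac{|X|^2}ke^{-c|\tau|^\alpha},\qquad
|e^X-e^{\wt X}|\le K|X-\wt X|e^{-c|\tau|^\alpha}.
\end{equation}
The range $|\tau|>\pi n$ contributes at most $CK/n$ to $\wt I(h)$. Integrating \eqref{dom} and using \eqref{Xb} and \eqref{XXb}, we obtain
\[
|I(h)-\wt I(h)|\le CK\Big(\frac{(1+H)^2}k+\frac kn\sum_jq_j|h_j|\Big).
\]
Also $|I(h)|+|\wt I(h)|\le CK$ by \eqref{env}. Taking $h=0$ shows that $I(0)=\wt I(0)+O(1/k)\ge c$ for $n\ge n_0$. Now \eqref{diff} proves (i), since $1/k+\sqrt k/n\le C\veps_n$. It also proves (ii), because there $K=e^{-cD}$ absorbs powers of $1+H\le1+3D$ at the cost of reducing $c$.

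{\it Step 4: the lower bound.} The density $g_1$ is real analytic and nonconstant on $(0,\infty)$, and $g_x'(1)=x^{-2/\alpha}g_1'(x^{-1/\alpha})$. So we can fix $\xi\in(x_0,x_1)$ with $g_\xi'(1)\ne0$. Take $k=\lfloor\xi n^\alpha\rfloor$. Fix indices $r\ne s$, with $\beta_r\ne\beta_s$ if $\alpha>2/3$. For a constant $\gamma>0$ define $u_r,u_s\in(-\pi/2,\pi/2)$ by
\[
q_r\sin u_r=-q_s\sin u_s=\gamma/\sqrt k,
\]
and let the other weights be $0$. With $h_j=e^{\rmi u_j}-1$, the number $D=-k\sum q_jh_j$ is real and tends to $d=\gamma^2(q_r^{-1}+q_s^{-1})/2$. By \eqref{Xsplit} and Lemma \ref{Qlem}, for $0<|b|\le\pi$ and large $n$,
\[
|1+X/k|\le(1-D/k)|Q(b)|+(D/k)|1-Q(b)|+O(|b|/\sqrt k)<1-D/k .
\]
Hence $(0,0)$ is the only maximiser in (ii), modulo $2\pi$.

Put $X_0=-\xi(-\rmi\tau)^\alpha$ and fix $\tau$. Then $X$ and $\wt X$ tend to $X_0-d$. Since $kq_rh_r=\rmi\gamma\sqrt k+O(1)$ and $kq_sh_s=-\rmi\gamma\sqrt k+O(1)$, \eqref{XX} gives $(n/\sqrt k)(X-\wt X)\to\gamma(\beta_r-\beta_s)\tau$. Consequently
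\[
k\big((1+X/k)^k-e^X\big)\to-\tfrac12(X_0-d)^2e^{X_0-d},\qquad
\frac n{\sqrt k}\big(e^X-e^{\wt X}\big)\to\gamma(\beta_r-\beta_s)\tau e^{X_0-d}.
\]
The same limits hold for $h=0$, with $\gamma=d=0$. By \eqref{dom} they may be integrated, and likewise $\Phi_x(h^{(n)})\to e^{-d}$. Substituting in \eqref{diff} gives
\begin{equation}\label{exact}
G_{nk}(z)-\Phi_x(h^{(n)})=e^{-d}\Big(\frac{2dm-d^2}{2k}
+\rmi\gamma(\beta_r-\beta_s)\frac{g_\xi'(1)}{g_\xi(1)}\frac{\sqrt k}n\Big)+o(\veps_n),
\end{equation}
where $m=(2\pi g_\xi(1))^{-1}\int X_0e^{X_0-\rmi\tau}\rmd\tau$ is real. Choose $\gamma$ so that $d\ne2m$. If $\alpha\le2/3$, the real part of \eqref{exact} has exact order $\veps_n$. If $\alpha>2/3$, the imaginary part does. This proves (iii). \halmos

\subsection{The concentration function}
Set $u_j=0$ for $j>n$. For $t\in\R$ and $\omega=(a,b)\in\R^2$ define $\rho(t,\omega)\ge0$ by
\[
\rho(t,\omega)^2=k\sum_{j\ge1}q_j\big(1-\cos(tu_j-a-bj)\big)
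=\frac k2\sum_{j\ge1}q_j\big|e^{\rmi(tu_j-a-bj)}-1\big|^2 .
\]
The function $\rho$ is continuous, even and subadditive on $\R^3$. Hence $\sigma(t)=\min_\omega\rho(t,\omega)$ has the same properties on $\R$, and $\sigma(0)=0$. Let $\sigma_*=\max_{|t|\le1}\sigma(t)$. The minimiser $\omega$ depends on $t$, and the point of the next lemma is that little is lost by taking it linear in $t$.

\begin{lemma}\label{stab}
The quantity $W$ in \eqref{KR} satisfies $W\le C(1+\sigma_*^2)$.
\end{lemma}

\pf{Theorem \ref{conc}}
Suppose $\sigma_*>0$. For $r>0$ let $E_r=\{t\in[-1,1]:\sigma(t)\le r\}$. By continuity there are $s_i\in[0,1]$ with $\sigma(s_i)=3ir$, for each integer $0\le i\le\sigma_*/(3r)$. On $s_i+E_r$ the function $\sigma$ stays within $r$ of $3ir$. These sets are therefore disjoint subsets of $[-2,2]$, and so $E_r$ has Lebesgue measure $|E_r|\le12r/\sigma_*$.

Esseen's inequality (\cite{Pet}, Ch.~III) bounds the probability of any unit interval by a constant times the integral over $[-1,1]$ of the modulus of the cf. For $z_j=e^{\rmi tu_j}$, the number $D$ in Theorem \ref{main}(ii) is $\sigma(t)^2$. So the left side of \eqref{KR} is at most
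\[
C\int_{-1}^1e^{-c\sigma(t)^2}\rmd t=C\int_0^\infty2cre^{-cr^2}|E_r|\,\rmd r\le C/\sigma_* .
\]
It is also at most $1$, whatever the value of $\sigma_*$. Hence it is at most $C(1+\sigma_*^2)^{-1/2}$, and Lemma \ref{stab} finishes the proof. \halmos

\subsection{Tightness and limit laws}
One more lemma is needed, to rule out weights that escape to infinity.

\begin{lemma}\label{pos}
Let $k/n^\alpha\to x>0$ and $B_n'\subset B_n\subset\{1,\ldots,n\}$. Suppose that $n^\alpha\sum_{j\in B_n}q_j$ is bounded and that $n^\alpha\sum_{j\in B_n'}q_j$ is bounded away from $0$. Let $N$ and $N'$ count the blocks with sizes in $B_n$ and $B_n'$. Then, along a subsequence, $\PP_k(N=0)$ and $\PP_k(N=N'=1)$ have positive limits.
\end{lemma}

\pf{Theorem \ref{cond}}
For an array $(v_{jn})$, extended by $0$ for $j>n$ and for $j=0$, write $V_n=\sum_jv_{jn}M_{jn}$ and $h_j(t)=e^{\rmi tv_{jn}}-1$. Consider the following property, for an admissible pair $(\psi,\kappa)$: for each $t\in\R$,
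\begin{equation}\label{star}
n^\alpha\sum_jq_jh_j(t)\to\psi(t)\quad\text{and}\quad h(t)^{(n)}\to\vp_t\ \text{ weakly in }L^2(\mu).
\end{equation}
This property does not involve $k$. If it holds and $k/n^\alpha\to x>0$, then $H$ is bounded for each $t$. Theorem \ref{main}(i) and Lemma \ref{Rlem} give
\begin{equation}\label{cflim}
\EE_k\big(e^{\rmi tV_n}\big)\to\chi_x(t).
\end{equation}
Since $\chi_x$ is continuous at $0$, it is a cf and $V_n$ converges in distribution.

{\it Step 1: under \eqref{T1} and \eqref{T2}, every subsequence has a further subsequence satisfying \eqref{star}.}
The quantity $|e^{\rmi tv}-1-\rmi t[v]|$ is at most $t^2v^2/2$ for $|v|\le1$, at most $|t|(T+1)$ for $1<|v|\le T$, and at most $2+|t|$ always. So $n^\alpha\sum q_jh_j(t)\to0$ as $t\to0$, uniformly in $n$. The compound Poisson laws with these exponents are therefore tight. Along a subsequence the exponents converge to an infinitely divisible exponent $\psi$. The measures $n^\alpha\sum q_j\delta_{v_{jn}}$ then converge to the L\'evy measure of $\psi$ when tested on bounded continuous functions vanishing near $0$ (\cite{Sato}, Theorem 8.7).

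Let $\Lambda_n$ be the image of the finite measure $y\mu(\rmd y)$ on $(0,1]$ under the map $y\mapsto(y,v_{J(ny),n})$. These measures have a common first marginal, and they are tight by \eqref{T1}. Along a further subsequence they converge weakly to $y\mu(\rmd y)\kappa(y,\rmd v)$, for a probability kernel $\kappa$. So
\begin{equation}\label{young}
\int F(y)F_1(v_{J(ny),n})\,\mu(\rmd y)\to\iint F(y)F_1(v)\,\kappa(y,\rmd v)\mu(\rmd y)
\end{equation}
for continuous $F$ with compact support in $(0,1)$ and bounded continuous $F_1$. Take $F_1\ge0$ vanishing near $0$, and let $F$ increase to $1$. This shows that $(\psi,\kappa)$ is admissible. Next take $F_1(v)=e^{\rmi tv}-1$. The functions $h(t)^{(n)}$ are bounded in $L^2(\mu)$ by \eqref{T1}, are bounded by $2$, and vanish beyond $t_n/n=1+O(1/n)$. So \eqref{young} gives the weak convergence in \eqref{star}.

{\it Step 2: sufficiency in {\rm (i)}.}
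Assume \eqref{T1} and put $m_n=\sum_{j\le n}q_j[v_{jn}]$. Then $|m_n|\le1$, and $m_n=O(n^{-\alpha/2})$ by the Cauchy-Schwarz inequality. So $v_{jn}-m_n$, $j\le n$, also satisfies \eqref{T1}. For large $n$ we have $[v_{jn}-m_n]=[v_{jn}]-m_n$ when $|v_{jn}|\le1/2$, and the two sides always differ by at most $2|m_n|$. Hence
\[
n^\alpha\sum_{j\le n}q_j[v_{jn}-m_n]=m_nn^\alpha\sum_{j>n}q_j+O(|m_n|)=O(|m_n|).
\]
Replacing $a_n$ by $a_n+m_n$, we may thus assume \eqref{T2} as well. By Step 1 and \eqref{cflim}, the sequence $V_n=U_n-a_nk_n-b_nn$ is tight.

{\it Step 3: necessity in {\rm (i)}.}
If $U_n-c_n$ is tight, the left side of \eqref{KR} is bounded away from $0$. Theorem \ref{conc} then provides $a_n,b_n$ for which the first condition in \eqref{T1} holds. Suppose the second fails. Then, along a subsequence, there are $T_n\to\infty$ such that $B_n=\{j:|v_{jn}|>1\}$ and $B_n'=\{j:|v_{jn}|>T_n\}$ satisfy the hypotheses of Lemma \ref{pos}.

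The array $v_{jn}{\bf 1}_{\{j\notin B_n\}}$ satisfies \eqref{T1}, so by Step 2 its sum is tight after centering. Subtracting, we find that $V_n'-c_n'$ is tight for some $c_n'$, where $V_n'=\sum_{j\in B_n}v_{jn}M_{jn}$. But $V_n'=0$ on $\{N=0\}$, while $|V_n'|>T_n$ on $\{N=N'=1\}$. By Lemma \ref{pos} both events have probability bounded away from $0$ along a subsequence, which is a contradiction.

{\it Step 4: proof of {\rm (ii)}.}
If $U_n-c_n$ converges, Steps 1--3 show that the limit is a translate of a law with cf $\chi_x$. The translation can be absorbed in $\psi$.

For the converse, first call a pair {\it simple} if, for some $\delta\in(0,1)$, $\ell\ge0$ and probability law $\Pi$, we have $\kappa(y,\cdot)=\delta_0$ for $y\le\delta$ and
\[
\psi(t)=\ell\int(e^{\rmi tv}-1)\Pi(\rmd v)+\int_\delta^1\vp_t\,\rmd\mu .
\]
We construct an array satisfying \eqref{star} for such a pair. We have $\max_{j\ge\sqrt n}n^\alpha q_j\to0$, while the sum of $n^\alpha q_j$ over $\sqrt n\le j\le2\sqrt n$ tends to infinity. So there are sets $A_n\subset[\sqrt n,2\sqrt n]$ with $n^\alpha\sum_{j\in A_n}q_j\to\ell$. Let $A_n'=\{j:\delta n/2<j\le n\}$, and put $\kappa(y,\cdot)=\delta_0$ for $y>1$. Choose the $v_{jn}$ independently at random, with law $\Pi$ for $j\in A_n$, with law $q_j^{-1}\int_{t_{j-1}}^{t_j}\kappa(y/n,\cdot)\mu(\rmd y)$ for $j\in A_n'$, and equal to $0$ otherwise.

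The random measures $\sum_{j\in A_n\cup A_n'}n^\alpha q_j\delta_{(j/n,v_{jn})}$ have bounded total mass, and their largest atom tends to $0$. By Chebyshev's inequality they converge weakly, in probability, to the limit of their means, which is
\[
\ell\,\delta_0(\rmd y)\Pi(\rmd v)+{\bf 1}_{(\delta/2,1]}(y)\mu(\rmd y)\kappa(y,\rmd v).
\]
So we can select one realisation for each $n$ such that this convergence holds deterministically. The selected array satisfies \eqref{star} along the full sequence.

Now let $(\psi,\kappa)$ be any admissible pair, and replace $\kappa(y,\cdot)$ by $\delta_0$ for $y\le\delta$. By admissibility, $\psi(t)-\int_\delta^1\vp_t\,\rmd\mu$ is an infinitely divisible exponent, hence a pointwise limit of compound Poisson exponents. Also $\vp_t{\bf 1}_{(\delta,1]}\to\vp_t$ in $L^2(\mu)$ as $\delta\downarrow0$. By Lemma \ref{Rlem}, $\chi_x$ is an iterated pointwise limit of cfs coming from simple pairs, and at both stages the limit is continuous at $0$. The class of limit laws is closed under weak convergence, by a diagonal argument. So $\chi_x$ is the cf of a member of this class. \halmos

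\pf{Corollary \ref{L2}}
By Fatou's lemma, \eqref{UI} implies $\int_0^1f^2\rmd\mu<\infty$. The converse holds when $|f|$ is nondecreasing near $0$, because then $n^\alpha q_jf(j/n)^2\le C\int_{j/n}^{(j+1)/n}f^2\rmd\mu$ for small $j/n$.

(i) Let $w_j=e^{\nu f(j/n)}-1$ for $j\le n$ and $w_j=0$ for $j>n$. Put $\bar w=\sum q_jw_j$ and $\vp=(e^{\nu f}-1){\bf 1}_{(0,1]}$. Bounded convergence away from $0$, with \eqref{UI} near $0$, gives $w^{(n)}\to\vp$ in $L^2(\mu)$ and
\[
k\bar w-\nu c_n\to x\int_0^1(e^{\nu f}-1-\nu f)\,\rmd\mu .
\]
For fixed $\delta$ we have $\sqrt k|\bar w|\le(k\sum_{j\le\delta n}q_j|w_j|^2)^{1/2}+O(n^{-\alpha/2})$, so $k|\bar w|^2\to0$ by \eqref{UI}. Set $h_j=(w_j-\bar w)/(1+\bar w)$, $j\ge1$. Then $\sum q_jh_j=0$ and $h^{(n)}\to\vp$ in $L^2(\mu)$. Theorem \ref{main}(i) and Lemma \ref{Rlem} give
\[
\EE_k(e^{\nu U_n})=(1+\bar w)^kG_{nk}(1+h)=e^{k\bar w+o(1)}\big(R_x(\vp)+o(1)\big).
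\]
Multiplying by $e^{-\nu c_n}$ and using \eqref{llt} proves \eqref{L2lim}.

(ii) Suppose that $U_n$, centered, converges along a subsequence. By Theorem \ref{conc} there are $a_n,b_n$ and a constant $C_0$ such that, along this subsequence,
\[
n^\alpha\sum_{j\le n}q_j\min\{1,(f(j/n)-a_n-b_nj)^2\}\le C_0 .
\]
Take two disjoint compact intervals in $(0,1)$, each of $\mu$-measure greater than $C_0$. For large $n$ each contains a point $j/n$ with $|f(j/n)-a_n-b_nj|<1$. As $f$ is bounded, so are $a_n$ and $nb_n$. Pass to limits $a$ and $b$. By Fatou's lemma, $\int_0^1\min\{1,(f(y)-a-by)^2\}\mu(\rmd y)<\infty$. Since $f(0+)=0$ and $\mu$ has infinite mass near $0$, we must have $a=0$. Since $f$ is bounded and $\int_0^1y^2\mu(\rmd y)<\infty$, it follows that $\int_0^1f^2\rmd\mu<\infty$. \halmos

\pf{Corollary \ref{counts}}
For $s_1,\ldots,s_r$ on the unit circle, let $1+h_j$ be the product of those $s_i$ with $j\ge\lfloor y_in\rfloor$. Let $1+\vp(y)$ be the product of those $s_i$ with $y>y_i$. Then $k\sum q_j|h_j|$ is bounded, so the error in \eqref{m1} is $O(n^{-\alpha})$. Also $\int|h^{(n)}-\vp|\,\rmd\mu=O(1/n)$, so \eqref{series} gives $\Phi_x(h^{(n)})=\Phi_x(\vp)+O(1/n)$. Thus the generating functions of the two vectors differ by $O(n^{-\alpha})$ on the torus. For large $n$ both are polynomials of degree at most $2/y_1$ in each variable, and the total variation bound follows.

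When $k/n^\alpha\to x$, the finite-dimensional distributions converge, since $\Phi_x(\vp)$ is continuous in $x$. So the point processes $\sum_jM_{jn}\delta_{(j+1)/n}$, whose mass above $y$ is $S_n(y)$, converge in distribution to $\mathcal P_x$ (\cite{Kal}, Theorem 16.16). The limit has no multiple points and no fixed atoms. The map taking a configuration to its counting function in $D[\delta,1]$ is therefore almost surely continuous at the limit. \halmos

\pf{Theorem \ref{uncond}}
If \eqref{star} holds, then \eqref{cflim} holds with $k=\lfloor xn^\alpha\rfloor$ for every $x>0$. By \eqref{llt} and Scheff\'e's lemma, $\EE(e^{\rmi tV_n})$ converges to the integral in \eqref{mix}. Step 1 of the proof of Theorem \ref{cond} now shows that \eqref{T1} and \eqref{T2} make $U_n-b_nn$ tight, with all its subsequential limits of the form \eqref{mix}. Step 4, together with bounded convergence in \eqref{mix}, shows that every law \eqref{mix} occurs.

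It remains to prove necessity. If $U_n-c_n$ is tight, there is a nonnegative function $\Psi$ increasing to infinity with $\sup_n\EE\Psi(|U_n-c_n|)<\infty$. The probabilities that $K_n/n^\alpha$ lies in $[1,2]$ and in $[3,4]$ have positive limits. So for large $n$ there are $k_n\in[n^\alpha,2n^\alpha]$ and $k_n'\in[3n^\alpha,4n^\alpha]$ for which the conditional expectations of $\Psi(|U_n-c_n|)$ are bounded. Thus $U_n-c_n$ is tight under both $\PP_{k_n}$ and $\PP_{k_n'}$.

By Theorem \ref{cond}(i) and Step 2, there are $a_n,b_n$ such that $u_{jn}-a_n-b_nj$ satisfies \eqref{T1} and \eqref{T2}. These conditions do not involve $k$, so $U_n-a_nK_n-b_nn$ is tight under both conditionings. Hence $a_nk_n+b_nn-c_n$ and $a_nk_n'+b_nn-c_n$ are bounded, and so $a_n=O(n^{-\alpha})$. Adding $a_n$ back to the array therefore preserves \eqref{T1} and \eqref{T2}. \halmos

\section{Appendix: Proofs of Lemmas}\label{app}
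\pf{Lemma \ref{Qlem}}
The second and third estimates follow from $1-e^{\rmi b}=-\rmi b\,e^{\rmi b/2}\sin(b/2)/(b/2)$. The third gives $1-|Q(b)|\sim\cos(\pi\alpha/2)|b|^\alpha$ as $b\to0$. Also $|Q(b)|<1$ for $0<|b|\le\pi$, because $q_1,q_2>0$. Together these give the first estimate.

Stirling's formula gives $t_j=j+(1-\alpha)/2+O(1/j)$. This proves the bound on $J(y)-y$ and shows that $\beta_j\to-\alpha/2$. By dominated convergence and the third estimate,
\[
\int_0^\infty(y-J(y))\,\mu(\rmd y)=\lim_{b\to0}\frac1{\rmi b}\int_0^\infty\big(e^{\rmi by}-e^{\rmi bJ(y)}\big)\mu(\rmd y)
=\lim_{b\to0}\frac{1-Q(b)-(-\rmi b)^\alpha}{\rmi b}=0 .
\]
Hence $\sum q_j\beta_j=-\int_0^{t_0}y\,\mu(\rmd y)=-\alpha t_0/(1-\alpha)$. Let $\alpha>2/3$. Using $\Gamma(2-\alpha)\le1$ and $s^s\ge e^{-1/e}$, we get
\[
t_0\ge(1-\alpha)^{1/\alpha}\ge(1-\alpha)e^{-3/(2e)}>(1-\alpha)/2 .
\]
So $\sum q_j\beta_j<-\alpha/2=\lim\beta_j$. As $\sum q_j=1$, the $\beta_j$ are not all equal. \halmos

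\pf{Lemma \ref{Rlem}}
Put $c_\alpha=\cos(\pi\alpha/2)$. Then $\Re(-\rmi\tau)^\alpha=c_\alpha|\tau|^\alpha$ and $\int|e^{\rmi\tau y}-1|^2\mu(\rmd y)=2c_\alpha|\tau|^\alpha$. So
\[
\Big|\int(e^{\rmi\tau y}-1)\vp(y)\,\mu(\rmd y)\Big|\le\int|\vp|^2\rmd\mu+\tfrac12c_\alpha|\tau|^\alpha,
\]
which gives the stated bound. A weakly convergent sequence $\vp_n$ is bounded in $L^2(\mu)$, and its integrals against $e^{\rmi\tau y}-1$ converge for each $\tau$. The continuity of $R$ follows by dominated convergence.

For integrable $\vp$,
\[
\Phi_x(\vp)=\frac1{2\pi g_x(1)}\int e^{-\rmi\tau-x(-\rmi\tau)^\alpha}\exp\Big(x\int e^{\rmi\tau y}\vp(y)\mu(\rmd y)\Big)\rmd\tau .
\]
Expanding the last exponential and inverting term by term gives the series in \eqref{series}. By the Palm formula for the jumps of a subordinator (\cite{Pit}, Ch.~4), the $m$th factorial moment measure of $\mathcal P_x$ has density $x^mg_x(1-\sum y_i)/g_x(1)$ with respect to $\mu^{\otimes m}$. This gives the second equality.

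The same expansion of the right side of \eqref{MS} gives the same series with $f_{Y_x^{(0)}}$ in place of $g_x$. These two continuous densities are proportional on $(-\infty,1]$, since the stable subordinator can be at most $1$ only if none of its jumps exceeds $1$. So the two series agree. \halmos

\pf{Lemma \ref{stab}}
By Lemma \ref{Qlem}, for $a,b\in[-\pi,\pi]$ we have $\rho(0,(a,b))^2\ge k(1-|Q(b)|)\ge ck|b|^\alpha$ and $\rho(0,(0,b))^2\le k|b|^\alpha$. Also $\rho(0,(a,0))^2=k(1-\cos a)$. Subadditivity then gives
\begin{equation}\label{rho0}
ck(a^2+|b|^\alpha)\le\rho(0,(a,b))^2\le Ck(a^2+|b|^\alpha).
\end{equation}
By periodicity the upper bound holds for all real $a,b$.

Put $\eta=(1+\sigma_*^2)/k$, and give $\R^2$ the norm $\|(a,b)\|=\max(|a|\eta^{-1/2},|b|\eta^{-1/\alpha})$. By \eqref{rho0} there is a constant $C_1$ such that any $\omega$ with $\rho(0,\omega)\le3\sqrt{k\eta}$ lies within distance $C_1$ of the lattice $(2\pi\mathbb Z)^2$. Choose a constant $\eta_0$ such that every nonzero lattice point has norm greater than $4C_1$ when $\eta\le\eta_0$. If $\eta>\eta_0$, the lemma follows from $W\le k$. So assume $\eta\le\eta_0$.

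Take an integer $m$ so large that $\rho(t,0)\le\sqrt{k\eta}$ for $|t|\le1/m$. For $0\le i\le m$ let $\omega_i$ minimise $\rho(i/m,\cdot)$, with $\omega_0=0$. By subadditivity, $\rho(0,\omega_{i+1}-\omega_i)\le3\sqrt{k\eta}$. After adding lattice points successively, we may assume $\|\omega_{i+1}-\omega_i\|\le C_1$ for all $i$.

For $i+l\le m$ let $e_{il}=\omega_{i+l}-\omega_i-\omega_l$. Again $\rho(0,e_{il})\le3\sqrt{k\eta}$, so $e_{il}$ is within $C_1$ of the lattice. Moreover $e_{i0}=0$ and $\|e_{i,l+1}-e_{il}\|\le2C_1$. By induction on $l$, the nearby lattice point has norm at most $4C_1$ and so is $0$. Thus $\|e_{il}\|\le C_1$.

Let $r_i=\omega_i-(i/m)\omega_m$ and $r_*=\max_i\|r_i\|$. For $i\le m/2$ we have $2r_i=r_{2i}-e_{ii}$, so $\|r_i\|\le(r_*+C_1)/2$. For $i>m/2$ we have $r_i=-r_{m-i}-e_{i,m-i}$, so $\|r_i\|\le(r_*+C_1)/2+C_1$. Hence $r_*\le3C_1$. Also $\|\omega_m/m\|\le C_1$.

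Write $t\in[0,1]$ as $i/m+s$ with $0\le s\le1/m$. Subadditivity and the upper bound in \eqref{rho0} give
\[
\rho(t,t\omega_m)\le\rho(i/m,\omega_i)+\rho(0,r_i)+\rho(s,0)+\rho(0,s\omega_m)\le C\sqrt{k\eta}.
\]
Square this and integrate over $t\in[0,1]$. Since $\int_0^1(1-\cos tv)\,\rmd t\ge c\min(1,v^2)$, the choice $(a,b)=\omega_m$ in \eqref{KR} shows that $W\le Ck\eta$. \halmos

\pf{Lemma \ref{pos}}
For complex $|s|\le1$ take $h_j=-{\bf 1}_{B_n}(j)+s{\bf 1}_{B_n'}(j)$. Then $G_{nk}(1+h)=\EE_k(s^{N'};N=N')$, and $H$ is bounded. Along a subsequence, the measures $kn^{-\alpha}{\bf 1}_{B_n}(J(ny))\mu(\rmd y)$ converge weakly to a finite measure $\lambda$ on $[0,1]$, and the corresponding measures for $B_n'$ converge to a measure $\lambda'\ne0$. On $(0,1]$ we have $\lambda'\le\lambda\le x\mu$, so $\lambda'$ has no atom at $1$. By Theorem \ref{main}(i) and dominated convergence,
\[
\EE_k(s^{N'};N=N')\to\frac{e^{-\lambda([0,1])}}{2\pi g_x(1)}\int e^{-\rmi\tau}\,\widehat\zeta(\tau)
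\exp\Big(s\int e^{\rmi\tau y}\lambda'(\rmd y)\Big)\rmd\tau .
\]
Here $\widehat\zeta$ is the cf at time $1$ of the driftless subordinator with L\'evy measure $x\mu-\lambda$ on $(0,\infty)$. Since $|\widehat\zeta(\tau)|\le e^{2\lambda([0,1])-xc_\alpha|\tau|^\alpha}$, this subordinator has continuous densities $\zeta$ at time $1$ and $\zeta_{1/2}$ at time $1/2$. Comparing coefficients of $s^0$ and $s^1$, we see that the two probabilities converge to $e^{-\lambda([0,1])}/g_x(1)$ times
\[
\zeta(1)\qquad\text{and}\qquad\int\zeta(1-y)\,\lambda'(\rmd y)
\]
respectively.

It remains to show that $\zeta>0$ on $(0,\infty)$. The L\'evy measure is infinite and there is no drift, so $\zeta_{1/2}$ has support $[0,\infty)$ (\cite{Sato}, Theorem 24.10). Thus $\{\zeta_{1/2}>0\}$ is open and dense in $(0,\infty)$. For $y>0$ this set and its reflection about $y/2$ meet in a nonempty open subset of $(0,y)$. Hence $\zeta(y)=(\zeta_{1/2}*\zeta_{1/2})(y)>0$. \halmos

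\bigskip\noindent{\bf Two Checks.}

\smallskip\noindent(a)\ For $\vp(y)=e^{\rmi ty}-1$, the substitution $\tau\mapsto\tau-t$ in \eqref{Rdef} gives $\Phi_x(\vp)=e^{\rmi t}$. This agrees with the identity $\sum_j(j/n)M_{jn}=1$.

\smallskip\noindent(b)\ Let $\kappa(y,\cdot)$ be normal with mean $0$ and variance $y$, and let $\psi(t)=\int_0^1(e^{-t^2y/2}-1)\mu(\rmd y)$. The points of $\mathcal P_x$ add to $1$, so \eqref{series} gives $\chi_x(t)=e^{-t^2/2}$, which is a cf as Theorem \ref{cond} requires. The pair $\kappa(y,\cdot)=\delta_0$, $\psi(t)=-t^2/(2x)$ gives the same law. So the limit law does not determine the admissible pair.

\end{document}
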